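\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{pro}{Problem}

\begin{document}

\title{Adaptive Influence Maximization with Unwilling Seeds:\\ A Short Proof of the Greedy Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In adaptive influence maximization with multiple activations (Adaptive-IMMA), a user may refuse to become a seed and can then be asked again at a nondecreasing cost. The main theorem of Guo and Wu states that the adaptive greedy policy is a $(1-1/e)$-approximation under an expected knapsack constraint, for this problem and for every adaptive monotone and adaptive dr-submodular objective. In this paper, we prove the theorem by one induction on the remaining trials. We compare the greedy policy with the optimum restarted from the current state with the full budget, so only a single greedy trial ever has to be examined. The proof needs no truncated policies, no division of the budget into unit steps, and no marginal gain of one policy given the history of another. It is self-contained and applies directly to real costs and budgets.
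\end{abstract}

\section{Introduction}
A campaign in an online social network usually starts from a few users, called seeds, and reaches the others by word of mouth. The influence maximization (IM) problem of Kempe \textit{et al.} \cite{kempe} asks for the seeds with the largest expected spread. In the adaptive version of Golovin and Krause \cite{gk}, each seed is chosen after the earlier cascades have been observed.

A chosen user, however, may decline. Guo and Wu \cite{gw} model this by the Adaptive-IMMA problem, in which each invitation, or ``trial'', has a cost and succeeds with some probability. A user can be invited several times, so a solution is an integer vector. Their main theorem \cite[Theorem 3]{gw} gives the adaptive greedy policy a $(1-1/e)$ guarantee against every randomized policy that meets the budget $k$ in expectation under each realization.

Their proof, like the shortest proofs we know for adaptive submodular set functions, follows the scheme of \cite{gk}. One truncates the greedy policy at time $i$ and appends an entire optimal policy to it. One then bounds this concatenation from below by exchanging its two parts, bounds it from above by conditioning on the greedy history, and solves a recurrence in $i$. With unequal costs, one must also deal with trials that straddle the truncation times.

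We change the benchmark instead. Let $\OPT(s)$ be the best additional gain obtainable from a state $s$ with a \emph{fresh} budget $k$, whatever was spent to reach $s$. Two facts suffice: (1) the greedy trial earns at least $\OPT(s)/k$ per unit of cost; and (2) in expectation, a trial lowers $\OPT$ by no more than it earns. A short induction then shows that, with budget $t$ left, the greedy policy gains at least $(1-e^{-t/k})\OPT(s)$. The case $t=k$ is the theorem. No earlier result is assumed in the proof.

\section{Related Work}
\textbf{Adaptive submodular maximization:} The factor $1-1/e$ for greedy selection goes back to Nemhauser \textit{et al.} \cite{nwf}, and its adaptive form is due to Golovin and Krause \cite{gk}. Their concatenation argument is also used by Fujii and Sakaue \cite{fs}, Esfandiari \textit{et al.} \cite{ekm}, and Huang \textit{et al.} \cite{huang}. Hatano \textit{et al.} \cite{hatano} extended adaptive submodularity to the integer lattice, and Parthasarathy \cite{partha} treated stochastic costs. Our two lemmas correspond to the easiest cases of the two main tools of \cite{gk}. Lemma \ref{lem1} is their bound on the marginal gain of a policy, in the case where the policy continues from the current state. Lemma \ref{lem2} rests on their concatenation inequality, in the case where one of the two policies is a single trial. Our contribution is to show that these cases are enough once the optimum is restarted.

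\textbf{Induction on residual instances:} Comparing a myopic step with the optimum of the instance it leaves behind is a known idea. Chan and Farias \cite{cf} used it for stochastic depletion problems, and Chen \textit{et al.} \cite{chen} and Adamczyk \cite{adamczyk} used it for stochastic matching. These analyses give factors of at most $1/2$. We borrow the idea, and obtain the exponential bound by keeping the budget of the optimum fixed while that of the greedy policy decreases.

\textbf{Adaptive influence maximization:} Guo and Wu \cite{gw} prove diminishing returns for Adaptive-IMMA by coupling two conditioned realizations. We read the property off the formula for the marginal gain in the graph of inactive nodes. That formula is not new, and it underlies the sampling algorithms of \cite{huang,gw}.

\section{Problem Formulation}
This section recalls the model of \cite{gw} and states the general setting of the theorem.

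\subsection{Influence Model and Realization}\label{sec:model}
Let $G=(V,E)$ be a directed graph in which each edge $e$ is live with probability $p_e$ and blocked otherwise. A seed activates every node that it reaches along live edges, including itself. Given $\vec b\in\mathbb{Z}_+^V$, each node $u$ has trials $\langle u,1\rangle,\dots,\langle u,\vec b(u)\rangle$, which must be executed in this order. Each of them succeeds, making $u$ a seed, with probability $\beta_u$. All edges and trials are independent, and a realization $\phi$ records the status of all of them.

A seeding vector $\vec x\in\mathbb{Z}_+^V$ with $\vec x\le\vec b$ stands for the trials $\langle u,i\rangle$ with $i\le\vec x(u)$. The objective $f(\vec x,\phi)$ is the number of nodes activated by these trials. The \emph{outcome} of a trial on $u$ tells us whether it succeeded and, if it did, the status of every outgoing edge of every node that $u$ reaches along live edges. This is the independent cascade model with full-adoption feedback.

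\subsection{Problem Definition}\label{sec:general}
In the general setting, $V$ is any finite set, and $\phi$ is drawn from an arbitrary distribution with finite support. The objective $f(\vec x,\phi)$ is any nonnegative function, and the outcome of each trial is any function of $\phi$. The budget $k>0$ and the costs are real numbers, with
\[
0<c(\langle u,1\rangle)\le c(\langle u,2\rangle)\le\dots\le c(\langle u,\vec b(u)\rangle)\qquad\text{for all }u\in V.
\]
We write $c(\vec x)$ for the total cost of the trials in $\vec x$, and $\vec e_u$ for the unit vector of $u$.

A \emph{state} $s=(\vec x,\psi)$ consists of a seeding vector and a list $\psi$ of outcomes of its trials that has positive probability. We write $\phi\sim\psi$ if $\phi$ produces these outcomes, and $\E[\,\cdot\mid s]$ for the expectation conditioned on this event. A state $(\vec x',\psi')$ \emph{extends} $s$ if $\vec x\le\vec x'$ and $\psi\subseteq\psi'$. The initial state is $s_0=(\vec 0,\emptyset)$. A node $u$ is \emph{available} at $s$ if $\vec x(u)<\vec b(u)$. The cost and the marginal gain of its next trial are then
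\[
c(u|s)=c(\langle u,\vec x(u)+1\rangle),\qquad
\Delta(u|s)=\E[f(\vec x+\vec e_u,\phi)-f(\vec x,\phi)\mid s].
\]

A \emph{policy from} $s$ repeatedly executes the next trial of an available node, until it decides to stop. Its decisions depend on the outcomes seen so far and on a random source $\kappa$ independent of $\phi$. Let $\vec y=\vec y(\kappa,\phi)\ge\vec x$ be its final vector. Its \emph{gain} is $\E[f(\vec y,\phi)-f(\vec x,\phi)\mid s]$, where the expectation is over both $\kappa$ and $\phi$. It is \emph{feasible} if
\[
\E_\kappa[c(\vec y)-c(\vec x)]\le k\qquad\text{for every }\phi\sim\psi.
\]

\begin{pro}
Find a feasible policy $\pi$ from $s_0$ that maximizes $f_{avg}(\pi)=\E[f(\vec y,\phi)]$. Adaptive-IMMA is the case described in Section \ref{sec:model}.
\end{pro}

\begin{rem}\label{rem1}
For fixed $\kappa$, a possible run leading to a state $s'=(\vec x',\psi')$ takes place exactly when $\phi\sim\psi'$. Thus, conditioned on $\kappa$ and on this run, one further trial on an available node $u$ increases $f$ by $\Delta(u|s')$ in expectation.
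\end{rem}

\section{The Properties}
We now state the two hypotheses of the main theorem and check them for Adaptive-IMMA.

\begin{defn}[Adaptive Monotonicity and dr-Submodularity \cite{gw}]
The objective $f$ is \emph{adaptive monotone} if $\Delta(u|s)\ge0$ whenever $u$ is available at $s$. It is \emph{adaptive dr-submodular} if $\Delta(u|s')\le\Delta(u|s)$ whenever $s'$ extends $s$ and $u$ is available at $s'$.
\end{defn}

\begin{thm}\label{thm1}
The objective of Adaptive-IMMA is adaptive monotone and adaptive dr-submodular.
\end{thm}
\begin{proof}
Let $A$ be the set of active nodes at $s=(\vec x,\psi)$. The event $\phi\sim\psi$ fixes the status of the executed trials and of the outgoing edges of nodes in $A$, and nothing else. So the other trials and the edges of $G-A$ keep their independent prior distributions. All edges from $A$ to $V\setminus A$ are blocked, so a live path that meets $A$ stays in $A$. Hence $\Delta(u|s)=0$ for $u\in A$, and for $u\notin A$,
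\[
\Delta(u|s)=\beta_u\cdot\E\big[\text{number of nodes that $u$ reaches along live edges of }G-A\big],
\]
with the expectation taken under the prior. This is nonnegative. Extending $s$ can only enlarge $A$, which can only remove paths from $G-A$, so the marginal gain cannot increase.
\end{proof}

\section{Algorithm and Theoretical Analysis}
Throughout this section, we work in the general setting of Section \ref{sec:general}, and $f$ is adaptive monotone and adaptive dr-submodular.

\subsection{Adaptive Greedy Policy}
The adaptive greedy policy is $\pi^g=\text{AdaptiveGreedy}(s_0,k)$, given in Algorithm \ref{a1}. It is Algorithm 1 of \cite{gw}, written recursively in terms of the remaining budget $t$. Ties may be broken by any rule. The policy is feasible, because line 4 spends exactly the remaining budget in expectation under every realization.

\begin{algorithm}[h]
\caption{AdaptiveGreedy$(s,t)$, for a state $s$ and a remaining budget $t>0$}\label{a1}
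\begin{algorithmic}[1]
\STATE Stop if no node is available at $s$
\STATE Choose an available node $u$ that maximizes $\Delta(u|s)/c(u|s)$
\IF{$c(u|s)\ge t$}
\STATE Execute the next trial on $u$ with probability $t/c(u|s)$, and stop in either case
\ELSE
\STATE Execute the next trial on $u$ and observe the new state $s'$
\STATE Call AdaptiveGreedy$(s',t-c(u|s))$
\ENDIF
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Analysis}
\begin{defn}[Restarted Optimum]
$\OPT(s)$ is the supremum of the gains of feasible policies from $s$.
\end{defn}
\noindent
The budget in this definition is $k$ at every state. The value $\OPT(s)$ is finite because $f$ is bounded, and nonnegative because a policy may stop at once.

\begin{lem}\label{lem1}
If some node is available at $s$, and $\rho$ is the largest ratio $\Delta(v|s)/c(v|s)$ of an available node $v$, then $\OPT(s)\le k\rho$.
\end{lem}
\begin{proof}
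Suppose that a feasible policy from $s$ executes a trial on $v$ at a state $s'$. Since $s'$ extends $s$, the costs are nondecreasing, and $\rho\ge0$, we have
\[
\Delta(v|s')\le\Delta(v|s)\le\rho\,c(v|s)\le\rho\,c(v|s').
\]
Sum over the steps of the policy and take expectations. By Remark \ref{rem1}, the left side becomes its gain. The right side becomes $\rho$ times its expected cost, which is at most $\rho k$.
\end{proof}

\begin{lem}\label{lem2}
Let $u$ be available at $s$, and let $s'$ be the random state reached from $s$ by the next trial on $u$. Then $\OPT(s)\le\Delta(u|s)+\E[\OPT(s')\mid s]$.
\end{lem}
\begin{proof}
Let $\pi$ be a feasible policy from $s=(\vec x,\psi)$, with final vector $\vec y$. From $s'$, let $\pi'$ imitate $\pi$ with the same $\kappa$. If $\pi$ asks for the one trial that has already been executed, $\pi'$ gives it the recorded outcome. For every $\kappa$ and $\phi$, the policy $\pi'$ pays for a subset of the trials that $\pi$ pays for, so it is feasible from $s'$.

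The final vector of $\pi'$ is $\vec y'=\vec y$ if $\pi$ tries $u$, and $\vec y'=\vec y+\vec e_u$ otherwise. Condition on $\kappa$ and on the complete run of $\pi$ from $s$. By Remark \ref{rem1}, the expectation of $f(\vec y',\phi)-f(\vec y,\phi)$ is then either zero or the marginal gain of $u$ at the final state of $\pi$. In both cases it is nonnegative. Hence the gain of $\pi$ is at most
\begin{align*}
\E[f(\vec y',\phi)-f(\vec x,\phi)\mid s]
&=\Delta(u|s)+\E[f(\vec y',\phi)-f(\vec x+\vec e_u,\phi)\mid s]\\
&\le\Delta(u|s)+\E[\OPT(s')\mid s].\qedhere
\end{align*}
\end{proof}

\begin{thm}[{\cite[Theorem 3]{gw}}]\label{thm2}
Let $f$ be adaptive monotone and adaptive dr-submodular. For every feasible policy $\pi^*$ from $s_0$,
\[
f_{avg}(\pi^g)\ge(1-e^{-1})\cdot f_{avg}(\pi^*).
\]
In particular, by Theorem \ref{thm1}, this holds for Adaptive-IMMA.
\end{thm}
\begin{proof}
Let $g(s,t)$ be the gain of $\text{AdaptiveGreedy}(s,t)$. We show that, for all states $s$ and all $t>0$,
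\begin{equation}\label{eq:main}
g(s,t)\ge(1-e^{-t/k})\OPT(s),
\end{equation}
by induction on the number of trials not yet executed at $s$. If there are none, both sides are zero. Otherwise, let $\Delta$ and $c$ be the marginal gain and the cost of the greedy trial. Lemma \ref{lem1} gives $\Delta\ge(c/k)\OPT(s)$. Both cases below end with the inequality $1-z\le e^{-z}$.

If $c\ge t$, then $g(s,t)=(t/c)\Delta\ge(t/k)\OPT(s)\ge(1-e^{-t/k})\OPT(s)$.

If $c<t$, put $q=e^{-(t-c)/k}\in(0,1)$. The induction hypothesis and Lemma \ref{lem2} give
\begin{align*}
g(s,t)&\ge\Delta+(1-q)\,\E[\OPT(s')\mid s]\\
&\ge q\Delta+(1-q)\OPT(s)\\
&\ge\big(1-q(1-c/k)\big)\OPT(s)\ \ge\ (1-e^{-t/k})\OPT(s).
\end{align*}
This proves \eqref{eq:main}. Finally, with $f_0=\E[f(\vec 0,\phi)]\ge0$,
\[
f_{avg}(\pi^g)=f_0+g(s_0,k)\ge(1-e^{-1})\big(f_0+\OPT(s_0)\big)\ge(1-e^{-1})f_{avg}(\pi^*).\qedhere
\]
\end{proof}

\begin{rem}
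Proceeding by trials also avoids a difficulty with real costs. The proof in \cite{gw} asserts that each unit of budget shrinks the gap to the optimum by a factor $1-1/k$. This cannot hold for arbitrary costs, since rescaling an instance to $k=1$ would make the greedy policy optimal. Inequality \eqref{eq:main} does not depend on the unit of cost.
\end{rem}

\section{Remarks on Sampling}
The proof of the main theorem is now complete. Since marginal gains are estimated in practice, we add two observations on inexact selection.

First, suppose that line 2 of Algorithm \ref{a1} always returns a node whose ratio is at least $1-\varepsilon$ times the maximum, where $0<\varepsilon<1$. Lemma \ref{lem1} then gives $\Delta\ge(c/k')\OPT(s)$ with $k'=k/(1-\varepsilon)$, and Lemma \ref{lem2} holds for every available node. The same induction with $k'$ in place of $k$ yields the guarantee $1-e^{-1+\varepsilon}$ at $t=k$.

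Second, Theorem 4 of \cite{gw} claims this guarantee for a sampled policy whose choices are accurate only in expectation. We do not reprove that claim, because it fails for general costs. In each iteration, that policy draws at most $L$ fresh reverse reachable sets, where $L$ depends only on $n=|V|$ and $\varepsilon$. Each set consists of the nodes that reach a uniformly random root in a fresh sample of the live edges among inactive nodes. The policy selects an available node $u$ that maximizes $\beta_u/c(u|s)$ times the number of sets containing $u$ in one half of this sample. It then proceeds as in lines 3--8 of Algorithm \ref{a1}.

Take $k=1$. Let the graph consist of an isolated node $v$ and a node $w$ with edges of probability $1$ to the other $n-2$ nodes. Give $w$ a total of $M$ trials, each with cost and success probability $1/M$. Give every other node one trial with cost and success probability $1$, so that selecting it ends the run. In each iteration before the first success, all sampled sets equal $\{v\}$ with probability at least $p=n^{-L}$, and then $v$ is selected. So the expected number of trials on $w$ up to its first success is at most $1/p$, and $w$ becomes a seed with probability at most $1/(pM)$. The expected spread is therefore at most $1+n/(pM)$. On the other hand, executing all $M$ trials on $w$ is feasible and has expected spread at least $(1-1/e)(n-1)$. Choosing $n$ and then $M$ large makes the ratio arbitrarily small.

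\section{Conclusion}
We have proved the $(1-1/e)$ guarantee of Guo and Wu for the same greedy policy, the same class of objectives, and the same randomized competitors. Restarting the optimum at each state reduces the analysis to two facts about a single trial and one induction. The induction covers the randomized last trial and arbitrary real costs, and it gives the bound \eqref{eq:main} for every state and every remaining budget.

\begin{thebibliography}{99}

\bibitem{adamczyk}
M. Adamczyk. Greedy algorithm for stochastic matching is a 2-approximation. arXiv:1007.3036, 2010.

\bibitem{cf}
C. W. Chan and V. F. Farias. Stochastic depletion problems: Effective myopic policies for a class of dynamic optimization problems. \emph{Mathematics of Operations Research} 34 (2009), 333--350.

\bibitem{chen}
N. Chen, N. Immorlica, A. R. Karlin, M. Mahdian, and A. Rudra. Approximating matches made in heaven. In \emph{ICALP}, 2009, 266--278.

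\bibitem{ekm}
H. Esfandiari, A. Karbasi, and V. Mirrokni. Adaptivity in adaptive submodularity. In \emph{COLT}, 2021. arXiv:1911.03620.

\bibitem{fs}
K. Fujii and S. Sakaue. Beyond adaptive submodularity: Approximation guarantees of greedy policy with adaptive submodularity ratio. In \emph{ICML}, 2019. arXiv:1904.10748.

\bibitem{gk}
D. Golovin and A. Krause. Adaptive submodularity: Theory and applications in active learning and stochastic optimization. \emph{Journal of Artificial Intelligence Research} 42 (2011), 427--486.

\bibitem{gw}
J. Guo and W. Wu. Adaptive influence maximization: If influential node unwilling to be the seed. arXiv:2005.08060, 2020.

\bibitem{hatano}
D. Hatano, T. Fukunaga, and K. Kawarabayashi. Adaptive budget allocation for maximizing influence of advertisements. In \emph{IJCAI}, 2016, 3600--3608.

\bibitem{huang}
K. Huang, J. Tang, K. Han, X. Xiao, W. Chen, A. Sun, X. Tang, and A. Lim. Efficient approximation algorithms for adaptive influence maximization. \emph{The VLDB Journal}, 2020. arXiv:2004.06469.

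\bibitem{kempe}
D. Kempe, J. Kleinberg, and \'E. Tardos. Maximizing the spread of influence through a social network. In \emph{KDD}, 2003, 137--146.

\bibitem{nwf}
G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. An analysis of approximations for maximizing submodular set functions---I. \emph{Mathematical Programming} 14 (1978), 265--294.

\bibitem{partha}
S. Parthasarathy. Adaptive submodular maximization under stochastic item costs. In \emph{COLT}, 2020, PMLR 125, 3133--3151.

\end{thebibliography}

\end{document}
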